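# A Short Proof of the Last-Iterate Convergence of Shuffling Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffling gradient methods, such as Random Reshuffle (RR), Shuffle Once (SO) and Incremental Gradient (IG), usually return their last iterate. Liu and Zhou (2024b) bounded its function value gap for smooth convex components and an arbitrary convex regularizer. Their proof builds a sequence of reference points for every intermediate horizon and then solves a recursion over all past iterates. We give a short, self-contained proof that needs neither step. It follows a single number, the Moreau envelope of the gap at the current iterate, whose parameter is the total stepsize still to be used. The error term responsible for the recursion is absorbed by this envelope. We recover the theorem in full, with smaller constants and with the average smoothness parameter alone. The same inequality gives the strongly convex and Lipschitz rates and, for a linearly decaying stepsize, a smooth convex rate without logarithmic factors.

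## 1 Introduction

Regularized empirical risk minimization leads to the convex problem

$$\min_{x\in\mathbb R^d}F(x)\triangleq f(x)+\psi(x),\qquad f(x)\triangleq\frac1n\sum_{i=1}^nf_i(x).$$

A shuffling gradient method makes $K$ passes, called epochs, over the components. In each epoch it takes one gradient step per component, in the order given by a permutation. RR draws a new uniform permutation for each epoch, SO draws one and keeps it, and IG uses a fixed deterministic order.

Liu and Zhou (2024b), cited below as [LZ], proved that the last iterate of these methods converges in function value. Their main result is [LZ, Theorem 4.4], stated in full as their Theorem C.1. For smooth convex components it gives the rate $\widetilde{\mathcal O}(K^{-2/3})$ under arbitrary permutations. For uniform permutations it gives a refined noise term, which saves a factor $n^{1/3}$ when $\psi=0$. Two features make the theorem difficult.

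*The objective need not decrease.* A bound on the average gap therefore does not control the final one. The usual remedy compares the iterates with reference points formed from past iterates, and then cancels all intermediate gaps in a weighted sum.

*The error depends on the reference point.* Comparing one epoch with a point $z$ costs a multiple of the gap at $z$. If $z$ is formed from past iterates, their gaps reappear in the bound and require a further argument.

This leads to the question we address:

> *Can one inequality between consecutive epochs handle both features, without reference to earlier iterates?*

### 1.1 Our Contributions

Lemma C.1 is such an inequality, and its proof is one application of convexity. We also shorten the other two ingredients, the estimate for one epoch and the bound on the shuffling noise. Table 1 compares the proofs.

**Table 1.** The steps of the two analyses for smooth components.

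| Step | [LZ] | This paper |
|---|---|---|
| Passing to the last iterate | $K$ auxiliary sequences and weighted double sums | One envelope inequality (Lemma C.1) |
| Error at the reference point | Induction on a recursion over all past epochs | No separate step |
| One epoch | Two nested sums, estimated separately | One Cauchy–Schwarz estimate (Lemma C.2) |
| Shuffling noise | Conditional moments, with cases $n=2$ and $n\ge3$ | The probabilities $1/2$ and $1/3$ (Lemma D.1) |
| Strong convexity | A distance recursion and a restart at epoch $K/2$ | Lemma C.1 again |

Theorem 4.1 contains the main theorem of [LZ]. Its whole proof consists of the three lemmas in the table and the first two proofs in Appendix B.1. No result of [LZ] is assumed.

Substituting other stepsizes gives the strongly convex rate (Theorem 4.2) and a rate without logarithms (Theorem 4.3). One more short estimate gives the Lipschitz rates (Theorem 4.4).

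## 2 Related Work

**Convergence of shuffling gradient methods.** Mishchenko et al. (2020) and Nguyen et al. (2021) obtained the smooth convex rates for the average iterate, and Cha et al. (2023) proved lower bounds. Mishchenko et al. (2022) analyzed the proximal method under strong convexity.

The works closest to ours are [LZ] and the independent paper of Cai and Diakonikolas (2025), which treats $\psi=0$ and a common smoothness parameter. The latter absorbs the reference-point error by tuning two coupled sequences of weights. It still expands each reference point over past iterates, and it must estimate the growth of the weights. Our one-epoch inequality has the same form as those in these two papers. Its starting point, inequality (5) below, and the comparison of a Bregman divergence at $x_*$ with the gap both appear in [LZ].

Chen and Zhang (2026) and Liu et al. (2026) allow much larger stepsizes for RR with $\psi=0$. The former use suffix sums and a recursion over past gaps, and invoke [LZ, Theorem C.1] for small stepsizes. The latter combine reference points with a shadow sequence and allow non-increasing stepsizes. Neither result covers regularizers or arbitrary permutations.

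**Last-iterate convergence of SGD.** Shamir and Zhang (2013) compare suffix averages. Zamani and Glineur (2023) introduced moving reference points and the linearly decaying stepsize used below. Their technique was extended to stochastic problems by Liu and Zhou (2024a), Garrigos et al. (2025) and Vaidyan et al. (2026). The convex combination in our Lemma C.1 is one step of the Zamani–Glineur construction.

**Moreau envelopes.** Davis and Drusvyatskiy (2019) use an envelope with a fixed parameter as a potential for weakly convex problems. Grimmer and Shen (2026, Section 2.1) remark that the inductive hypothesis in their analysis of smooth SGD bounds an envelope whose parameter decreases to zero. The link between shrinking envelopes and last iterates is therefore not new. Here the induction runs on the envelope itself. This removes the past iterates from the argument and absorbs the reference-point error.

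## 3 Preliminaries

**Notation.** We write $[K]=\{1,\dots,K\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The norm is Euclidean. For a convex function $g$, $\nabla g(y)$ is the gradient or a chosen subgradient, and

$$B_g(x,y)\triangleq g(x)-g(y)-\langle\nabla g(y),x-y\rangle\ge0.$$

**Assumption 3.1.** $F$ attains a finite minimum $F_*$ at a point $x_*$.

**Assumption 3.2.** Every $f_i:\mathbb R^d\to\mathbb R$ is convex, and $\psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex.

**Assumption 3.3.** Every $f_i$ has an $L_i$-Lipschitz gradient, with $L_i>0$.

**Assumption 3.4.** The functions $f-\frac{\mu_f}2\|\cdot\|^2$ and $\psi-\frac{\mu_\psi}2\|\cdot\|^2$ are convex, with $\mu_f,\mu_\psi\ge0$. We set $\mu\triangleq\mu_f+\mu_\psi$.

**Assumption 3.5.** The subgradients of $f_i$ have norm at most $G_i$.

Under Assumption 3.2, Assumption 3.4 always holds with $\mu=0$, which is all that the main theorem needs. In general it is equivalent to the Bregman form of strong convexity used in [LZ] (Beck, 2017, Chapter 5).

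Besides first-order optimality conditions, we use one textbook fact.

**Lemma 3.6** (Nesterov, 2018, Theorem 2.1.5). *If $g:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient, then for all $x,y$,*

$$\frac{\|\nabla g(x)-\nabla g(y)\|^2}{2L}\le B_g(x,y)\le\frac L2\|x-y\|^2.$$

## 4 Proximal Shuffling Gradient Method

> **Algorithm 1.** Input: $x_1\in\operatorname{dom}\psi$ and deterministic stepsizes $\eta_1,\dots,\eta_K>0$.
>
> For $k=1,\dots,K$:
>
> 1. Choose a permutation $\pi_k$ of $[n]$ and set $x_k^1=x_k$.
> 2. For $i=1,\dots,n$, set $x_k^{i+1}=x_k^i-\eta_k\nabla f_{\pi_k(i)}(x_k^i)$.
> 3. Set $x_{k+1}=\operatorname{argmin}_x\big\{n\psi(x)+\|x-x_k^{n+1}\|^2/(2\eta_k)\big\}$.
>
> Return $x_{K+1}$.

### 4.1 Last-Iterate Convergence Rates

Let $D\triangleq\|x_1-x_*\|$ and $\Lambda\triangleq1+\log K$. The theorems below are proved in Appendix B.

#### 4.1.1 Smooth Functions

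As in [LZ], put $\bar L\triangleq\frac1n\sum_iL_i$, $L^*\triangleq\max_iL_i$, and

$$\sigma_{\rm any}^2\triangleq\frac1n\sum_{i=1}^n\|\nabla f_i(x_*)\|^2,\qquad\sigma_{\rm rand}^2\triangleq\sigma_{\rm any}^2+n\|\nabla f(x_*)\|^2.$$

Each theorem for smooth functions holds in both of the following settings.

- **Any.** The permutations are arbitrary. Set $\mathcal E\triangleq F(x_{K+1})-F_*$ and $V\triangleq\sigma_{\rm any}^2$.
- **Random.** Each $\pi_k$ is uniformly distributed, with any dependence between epochs, so RR and SO are included. Set $\mathcal E\triangleq\mathbb E[F(x_{K+1})-F_*]$ and $V\triangleq\sigma_{\rm rand}^2/n$.

Tuned stepsizes presuppose $D>0$. If $V=0$, the terms involving $V$ are omitted from the stepsize and from the bound.

**Theorem 4.1** (Main theorem). *Under Assumptions 3.1–3.3, let $A\ge4\bar L\sqrt\Lambda$ and $\eta_k=\eta\le\frac1{nA}$. Then*

$$\mathcal E\le\frac{D^2}{n\eta K}+4(n\eta)^2\bar LV\Lambda.$$

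*In particular, $\eta=\frac1{nA}\wedge\frac{D^{2/3}}{n(\bar LVK\Lambda)^{1/3}}$ gives*

$$\mathcal E\le\frac{AD^2}K+\frac{5(\bar LV\Lambda)^{1/3}D^{4/3}}{K^{2/3}}.$$

The choice $A=4\sqrt{2\bar LL^*\Lambda}$ gives both parts of [LZ, Theorems 4.4 and C.1], with the same stepsizes and logarithmic factors. The choice $A=4\bar L\sqrt\Lambda$ replaces $\sqrt{\bar LL^*}$ by $\bar L$, which can be smaller by a factor of order $\sqrt n$.

**Theorem 4.2.** *Under Assumptions 3.1–3.4 with $\mu>0$, let $A\ge(4\bar L\sqrt\Lambda)\vee\mu_\psi$ and $\eta_k=\eta\le\frac1{nA}$. Then*

$$\mathcal E\le\frac{3D^2}{2n\eta K}e^{-5n\eta\mu K/16}+4(n\eta)^2\bar LV\Lambda.$$

*In particular, $\eta=\frac1{nA}\wedge\frac{4u}{n\mu K}$ with $u=1\vee\log\frac{\mu^3D^2K^2}{\bar LV\Lambda}$ gives*

$$\mathcal E\le\frac{3AD^2}{2K}e^{-5\mu K/(16A)}+\frac{65u^2\bar LV\Lambda}{\mu^2K^2}.$$

This is the rate of [LZ, Theorems 4.6 and C.2]. Those statements suppress the numerical constant in the exponent. Their proof gives the exponent $5n\eta(\mu_f+2\mu_\psi)K/32$, which is at most ours. We keep the constant, and the factor $4$ in the tuned stepsize compensates for it.

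**Theorem 4.3.** *Under Assumptions 3.1–3.3, let $\eta_k=\eta\frac{K-k+1}K$ with $\eta=\frac1{4n\bar L}\wedge\frac{D^{2/3}}{n(\bar LVK)^{1/3}}$. Then*

$$\mathcal E\le\frac{8\bar LD^2}K+\frac{6(\bar LV)^{1/3}D^{4/3}}{K^{2/3}}.$$

Section 6 of [LZ] asks whether time-varying stepsizes can achieve these rates, and whether the logarithm in the stepsize can be removed. Theorem 4.3 does both for a known horizon.

#### 4.1.2 Lipschitz Functions

Let $\bar G\triangleq\frac1n\sum_iG_i$.

**Theorem 4.4.** *Under Assumptions 3.1, 3.2 and 3.5, the following hold for arbitrary permutations and any $\eta>0$.*

*(a) If $\eta_k=\eta/\sqrt k$ for all $k$, or $\eta_k=\eta/\sqrt K$ for all $k$, then*

$$F(x_{K+1})-F_*\le\frac1{\sqrt K}\Big(\frac{D^2}{2n\eta}+8n\eta\bar G^2\Lambda\Big).$$

*(b) If $\eta_k=\eta(K-k+1)/K^{3/2}$, then*

$$F(x_{K+1})-F_*\le\frac1{\sqrt K}\Big(\frac{D^2}{n\eta}+8n\eta\bar G^2\Big).$$

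*(c) If Assumption 3.4 holds with $\mu=\mu_\psi>0$, and $\eta_k=\frac m{n\mu k}$ for a positive integer $m$, then*

$$F(x_{K+1})-F_*\le\frac{\mu D^2}{2\big(\binom{K+m}m-1\big)}+\frac{8m\bar G^2\Lambda}{\mu K}.$$

These are the rates of [LZ, Theorems 4.7 and 4.10], in their full versions C.3 and C.5.

## 5 Proof Idea

We outline the proof of Theorem 4.1. Write $\Delta=F-F_*$ and $h=n\eta$. An epoch from $x$ to $x^+$ acts as an inexact proximal step of length $h$: for every $z$,

$$\Delta(x^+)+\frac{\|z-x^+\|^2}{2h}\le(1+c)\Delta(z)+\frac{\|z-x\|^2}{2h}+\varepsilon.$$

Here $c=8h^2\bar L^2$, and the noise $\varepsilon$ does not depend on $z$. The term $c\Delta(z)$ is the reference-point error from Section 1.

The two sides of this inequality suggest the Moreau envelope

$$M_t(x)\triangleq\inf_z\Big\{\Delta(z)+\frac{\|z-x\|^2}{2t}\Big\}\quad(t>0),\qquad M_0\triangleq\Delta.$$

We know that $M_{Kh}(x_1)\le D^2/(2Kh)$, and we want to bound $M_0(x_{K+1})$. So we lower the parameter by $h$ in each epoch. A candidate $z$ for $M_t(x)$, moved a fraction $h/t$ of the way to $x^+$, becomes a candidate for $M_{t-h}(x^+)$. Convexity then gives

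$$M_{t-h}(x^+)\le\Big(1+\frac{ch}t\Big)M_t(x)+\frac ht\varepsilon.$$

The error $c\Delta(z)$ only changes a coefficient, because $\Delta(z)$ is already part of the expression being minimized.

The fractions $h/t$ are $\frac1K,\dots,\frac12,1$, and their sum is at most $\Lambda$. The coefficients therefore multiply to at most $e^{c\Lambda}$, which the stepsize condition keeps below $2$. The argument holds for every realization of the permutations, so no independence between epochs is needed.

## 6 Limitation

For constant stepsizes our bounds keep the logarithmic factors of [LZ], and we do not determine whether they are necessary. The schedule in Theorem 4.3 requires knowing $K$. Our smooth results need $\eta_k=\mathcal O(1/(n\bar L))$, so they do not reach the large stepsizes now available for unregularized RR. We also do not revisit the asymptotic result for distance-adaptive stepsizes in the Lipschitz case [LZ, Theorem 4.9].

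## Appendix A. Important Notations

- The gap is $\Delta\triangleq F-F_*\ge0$, and $M_t$ is its envelope from Section 5.
- The stepsize of epoch $k$ as a whole is $h_k\triangleq n\eta_k$, and $q_k\triangleq K-k+1$ counts the remaining epochs.
- The envelope parameters and the mixing fractions are
$$t_{K+1}\triangleq0,\qquad t_k\triangleq h_k+(1+\mu h_k)t_{k+1},\qquad\theta_k\triangleq h_k/t_k\in(0,1].$$
For the main theorem $\mu=0$, so $t_k=h_k+\dots+h_K$.
- We write $\ell\prec_kj$ if component $\ell$ is used before component $j$ in epoch $k$.
- The shuffling noise is measured by
$$s_{k,j}\triangleq\sum_{\ell\prec_kj}\nabla f_\ell(x_*),\qquad R_k\triangleq\frac1n\sum_{j=1}^nL_j\|s_{k,j}\|^2.$$

## Appendix B. Full Theorems and Proofs

The lemmas used here are proved in Appendices C and D. Throughout this appendix, $h\triangleq n\eta$.

### B.1 Smooth Functions

One bound covers all three stepsize choices.

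**Theorem B.1.** *Under Assumptions 3.1–3.4, let $W\triangleq\sum_{k=1}^K\theta_kh_k^2$. Suppose that $8\bar L^2h_k^2\le1$ for all $k$ and that $16\bar L^2W\le1$. Then*

$$\mathcal E\le\frac{D^2}{t_1}+4\bar LVW.$$

*Proof.* By Lemma C.2, Lemma C.1 applies with $c_k=8\bar L^2h_k^2$ and $\varepsilon_k=2\eta_k^2R_k$. Thus, for every realization of the permutations,

$$\Delta(x_{K+1})\le e^{8\bar L^2W}\Big(\frac{D^2}{2t_1}+2\sum_{k=1}^K\theta_k\eta_k^2R_k\Big).$$

The exponential is at most $e^{1/2}<2$. Lemma D.1 gives $R_k\le n^2\bar LV$ in the Any setting and $\mathbb E[R_k]\le n^2\bar LV$ in the Random setting. $\square$

*Proof of Theorem 4.1.* Take $\mu=0$. Then $t_1=Kh$ and $\theta_k=1/q_k$, so $W\le h^2\Lambda$. Since $16\bar L^2h^2\Lambda\le1$, Theorem B.1 gives the first bound.

For the second, write $h=A^{-1}\wedge b$ with $b=(D^2/(\bar LVK\Lambda))^{1/3}$. Use $1/h\le A+1/b$ in the first term and $h\le b$ in the second. $\square$

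*Proof of Theorem 4.2.* We have $t_k\ge q_kh$, so again $W\le h^2\Lambda$ and Theorem B.1 applies. Since $\mu_f\le\bar L$, we have $\mu h\le\frac14+1$. By concavity, $\log(1+r)\ge5r/8$ on $[0,5/4]$. The AM–GM inequality now gives

$$t_1=h\sum_{j=0}^{K-1}(1+\mu h)^j\ge hK(1+\mu h)^{(K-1)/2}\ge\tfrac23hKe^{5\mu hK/16}.$$

This proves the first bound.

For the tuned stepsize, the noise term is at most $64u^2\bar LV\Lambda/(\mu K)^2$. If $h=1/A$, the other term is the stated exponential term. If $h=4u/(\mu K)$, it is at most $\mu D^2e^{-u}\le\bar LV\Lambda/(\mu K)^2$. $\square$

*Proof of Theorem 4.3.* Take $\mu=0$. Then $t_k=hq_k(q_k+1)/(2K)$ and $\theta_k=2/(q_k+1)$. Hence $t_1\ge hK/2$ and

$$W=\frac{h^2}{K^2}\sum_{q=1}^K\frac{2q^2}{q+1}\le\frac{h^2}{K^2}\sum_{q=1}^K(2q-1)=h^2.$$

As $h\le1/(4\bar L)$, Theorem B.1 gives $\mathcal E\le2D^2/(hK)+4h^2\bar LV$. Substitute $h$ as in the proof of Theorem 4.1. $\square$

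### B.2 Lipschitz Functions

*Proof of Theorem 4.4.* Lemmas C.1 and C.3 give

$$\Delta(x_{K+1})\le\frac{D^2}{2t_1}+4\bar G^2\sum_{k=1}^K\frac{h_k^2}{t_k}.\tag{1}$$

We also use

$$\sum_{k=1}^K\frac1{kq_k}=\frac1{K+1}\sum_{k=1}^K\Big(\frac1k+\frac1{q_k}\Big)\le\frac{2\Lambda}K.\tag{2}$$

(a) Take $\mu=0$. Both schedules satisfy $h/\sqrt K\le h_k\le h/\sqrt k$, so $t_k\ge q_kh/\sqrt K$. Thus $t_1\ge h\sqrt K$ and $h_k^2/t_k\le h\sqrt K/(kq_k)$. Apply (1) and (2).

(b) Take $\mu=0$. Here $t_k=hq_k(q_k+1)/(2K^{3/2})$, so $t_1\ge h\sqrt K/2$ and $h_k^2/t_k\le2h/K^{3/2}$. Apply (1).

(c) The identity $1+\mu t_k=(1+m/k)(1+\mu t_{k+1})$ gives $1+\mu t_1=\binom{K+m}m$. For $k<K$ we have $(1+\mu h_k)h_{k+1}=\frac{k+m}{k+1}h_k\ge h_k$, so backward induction gives $t_k\ge q_kh_k$. Hence $h_k^2/t_k\le m/(\mu kq_k)$. Apply (1) and (2). $\square$

## Appendix C. Theoretical Analysis

When an epoch $k$ is fixed, we write $x=x_k$ and $x^+=x_{k+1}$, and drop the index $k$ elsewhere.

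### C.1 Core Lemma

**Lemma C.1.** *Under Assumptions 3.1, 3.2 and 3.4, suppose there are $c_k,\varepsilon_k\ge0$ such that, for all $k\in[K]$ and $z\in\operatorname{dom}\psi$,*

$$\Delta(x_{k+1})+\frac{\|z-x_{k+1}\|^2}{2h_k}\le(1+c_k)\Delta(z)+\frac{\|z-x_k\|^2}{2h_k}+\varepsilon_k.\tag{3}$$

*Then*

$$M_{t_{k+1}}(x_{k+1})\le(1+c_k\theta_k)M_{t_k}(x_k)+\theta_k\varepsilon_k,\tag{4}$$

*and consequently*

$$\Delta(x_{K+1})\le\exp\Big(\sum_{k=1}^Kc_k\theta_k\Big)\Big(\frac{D^2}{2t_1}+\sum_{k=1}^K\theta_k\varepsilon_k\Big).$$

*Proof.* Fix $k$ and $z\in\operatorname{dom}\psi$, and put $\tau=t_{k+1}$. If $\tau>0$, test the infimum defining $M_\tau(x^+)$ at the point $(1-\theta)z+\theta x^+$. Since $\Delta$ is $\mu$-strongly convex (simply convex when $\mu=0$),

$$M_\tau(x^+)\le(1-\theta)\Delta(z)+\theta\Delta(x^+)+\frac{1-\theta}2\Big(\frac{1-\theta}\tau-\mu\theta\Big)\|z-x^+\|^2.$$

By the definition of $t$, the large parenthesis equals $\frac{1+\mu h}t-\frac{\mu h}t=\frac\theta h$. Using $1-\theta\le1$ and then (3), we get

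$$\begin{aligned}M_\tau(x^+)&\le(1-\theta)\Delta(z)+\theta\Big(\Delta(x^+)+\frac{\|z-x^+\|^2}{2h}\Big)\\&\le(1+c\theta)\Big(\Delta(z)+\frac{\|z-x\|^2}{2t}\Big)+\theta\varepsilon.\end{aligned}$$

These two lines also hold if $\tau=0$, because then $\theta=1$ and $M_\tau=\Delta$. Taking the infimum over $z$ proves (4).

Now iterate (4), using $1\le1+c_k\theta_k\le e^{c_k\theta_k}$. At the two ends, $M_{t_{K+1}}(x_{K+1})=\Delta(x_{K+1})$, and the candidate $z=x_*$ gives $M_{t_1}(x_1)\le D^2/(2t_1)$. $\square$

### C.2 Smooth Functions

It remains to verify (3). We index sums by component, not by position in the permutation. This keeps the weights $L_j$ deterministic, which is also what makes Lemma D.1 short.

**Lemma C.2.** *Under Assumptions 3.1–3.3, if $c_k\triangleq8\bar L^2h_k^2\le1$, then (3) holds with $\varepsilon_k=2\eta_k^2R_k$.*

*Proof.* Fix $k$ and $z\in\operatorname{dom}\psi$. Let $y_j$ be the point at which component $j$ is used in this epoch, and let $g_j=\nabla f_j(y_j)$. Define

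$$P\triangleq\frac1n\sum_jB_{f_j}(x^+,y_j),\qquad Q\triangleq\frac1n\sum_jB_{f_j}(z,y_j)\ge0.$$

Optimality in the proximal step says that $\frac{x-x^+}h-\frac1n\sum_jg_j\in\partial\psi(x^+)$. This and the definition of $B_{f_j}$ give

$$\begin{aligned}\psi(x^+)-\psi(z)&\le\Big\langle\frac{x-x^+}h-\frac1n\sum_jg_j,\;x^+-z\Big\rangle,\\f(x^+)-f(z)&=\Big\langle\frac1n\sum_jg_j,\;x^+-z\Big\rangle+P-Q.\end{aligned}$$

Add them and use $2\langle x-x^+,x^+-z\rangle=\|z-x\|^2-\|z-x^+\|^2-\|x^+-x\|^2$ to obtain

$$\Delta(x^+)+\frac{\|z-x^+\|^2}{2h}\le\Delta(z)+\frac{\|z-x\|^2}{2h}+P-Q-\frac{\|x^+-x\|^2}{2h}.\tag{5}$$

We now bound $P$. Inserting $\nabla f_\ell(z)$ and applying Lemma 3.6 twice gives

$$\|g_\ell-\nabla f_\ell(x_*)\|^2\le4L_\ell\big(B_{f_\ell}(z,y_\ell)+B_{f_\ell}(z,x_*)\big).$$

Moreover $B_f(z,x_*)\le\Delta(z)$, because $-\nabla f(x_*)\in\partial\psi(x_*)$. By Cauchy–Schwarz,

$$\Big(\sum_\ell\|g_\ell-\nabla f_\ell(x_*)\|\Big)^2\le n\bar L\sum_\ell\frac{\|g_\ell-\nabla f_\ell(x_*)\|^2}{L_\ell}\le4n^2\bar L\big(Q+\Delta(z)\big).$$

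Since $x-y_j=\eta s_j+\eta\sum_{\ell\prec j}(g_\ell-\nabla f_\ell(x_*))$, it follows that

$$\|x-y_j\|^2\le2\eta^2\|s_j\|^2+8h^2\bar L\big(Q+\Delta(z)\big).$$

The upper bound in Lemma 3.6 then yields

$$P\le\frac1n\sum_jL_j\big(\|x^+-x\|^2+\|x-y_j\|^2\big)\le\bar L\|x^+-x\|^2+2\eta^2R+c\big(Q+\Delta(z)\big).$$

The condition $c\le1$ implies $\bar L\le1/(2h)$ and $cQ\le Q$. Substituting into (5) proves (3). $\square$

### C.3 Lipschitz Functions

**Lemma C.3.** *Under Assumptions 3.1, 3.2 and 3.5, (3) holds with $c_k=0$ and $\varepsilon_k=4h_k\bar G^2$.*

*Proof.* The derivation of (5) did not use smoothness, so it holds with the subgradients $g_j$ chosen by the algorithm. We have $B_{f_j}(x^+,y_j)\le2G_j\|x^+-y_j\|$ and $\|x-y_j\|\le h\bar G$. Hence

$$P\le2\bar G\|x^+-x\|+2h\bar G^2\le\frac{\|x^+-x\|^2}{2h}+4h\bar G^2.$$

Substitute this into (5) and use $Q\ge0$. $\square$

## Appendix D. Technical Lemma

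**Lemma D.1.** *Under Assumptions 3.1 and 3.3, $R_k\le n^2\bar L\sigma_{\rm any}^2$ for every permutation. If $\pi_k$ is uniform, then $\mathbb E[R_k]\le\frac23n\bar L\sigma_{\rm rand}^2$.*

*Proof.* Put $a_\ell=\nabla f_\ell(x_*)$ and fix $j$. By Cauchy–Schwarz, $\|s_{k,j}\|^2\le n\sum_\ell\|a_\ell\|^2=n^2\sigma_{\rm any}^2$.

In a uniform order, a given component other than $j$ precedes $j$ with probability $1/2$. Two given distinct components other than $j$ both precede it with probability $1/3$. Expanding the square therefore gives

$$\begin{aligned}\mathbb E\|s_{k,j}\|^2&=\frac16\sum_{\ell\ne j}\|a_\ell\|^2+\frac13\Big\|\sum_{\ell\ne j}a_\ell\Big\|^2\\&\le\frac16\sum_{\ell\ne j}\|a_\ell\|^2+\frac23\|a_j\|^2+\frac23n^2\|\nabla f(x_*)\|^2\le\frac23n\sigma_{\rm rand}^2,\end{aligned}$$

where we used $\sum_{\ell\ne j}a_\ell=n\nabla f(x_*)-a_j$. In both cases, multiply by $L_j/n$ and sum over $j$. $\square$
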